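\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\renewcommand{\hat}{\widehat}

\title{Sharp error bounds and simultaneous limit theorems\\ for the bubble sort test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The bubble sort test of Bisewski, Jansen and Nazarathy applies $\beta n$ iterations of bubble sort to $n$ observations and compares the resulting frontier with a limiting curve. They proved that, for a fixed sorting level $\beta$, the test statistic converges to a generalized Kolmogorov distribution. We show that the error in this approximation is at most $C/\sqrt{\beta n}$ for all $n$ and all $\beta$, with an absolute constant $C$. We also compute the leading error term. It shows that the bound has the right order in both $n$ and $\beta$, and that the test is conservative for large $n$. Finally, we approximate the curves of different sorting levels simultaneously by one Gaussian field, and we obtain an explicit Gumbel limit for a statistic that combines all levels.
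\end{abstract}

\section{Introduction}

A goodness-of-fit test that is calibrated by a limit theorem is only as reliable as that theorem is accurate. For the Kolmogorov--Smirnov (KS) statistic $\hat D_n$ the accuracy is well understood. If $G_1$ denotes the Kolmogorov cdf, then
\begin{equation}\label{eq:KS}
\PP(\hat D_n\le x)=G_1(x)+\frac{G_1'(x)}{6\sqrt n}+o(n^{-1/2}).
\end{equation}
Expansions of this kind go back to Smirnov, Chang and Korolyuk; see \cite{PG}.

Bisewski, Jansen and Nazarathy \cite{BJN} embedded the KS statistic in a family $\hat D_n^\beta$, $0<\beta\le1$, obtained by stopping bubble sort after $\beta n$ iterations. For $\beta<1$ these statistics also react to the order of the observations. The main results of \cite{BJN} are a functional central limit theorem at each fixed level $\beta$ and the resulting convergence of $\hat D_n^\beta$ to a generalized Kolmogorov distribution $G_\beta$. No rate is given there, although simulations indicate that convergence slows down as $\beta$ decreases. The authors also found that the power depends strongly on $\beta$, and they asked whether several levels can be combined.

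We address both points. First, the distance between the law of $\hat D^\beta_n$ and $G_\beta$ is at most $C/\sqrt{\beta n}$. The limit theorem therefore remains valid for any sequence of levels along which the number of iterations tends to infinity, however slowly. Second, we extend \eqref{eq:KS} to every $\beta$ and deduce a matching lower bound. Third, we find the joint limit of the statistics at different levels, and the limit law of their normalized maximum over all $n$ levels.

The first two results rest on an exact property of bubble sort. Read from right to left, the logarithm of the running maximum of a partially sorted uniform sample has independent increments. For full sorting this is R\'enyi's representation of order statistics \cite{Renyi}. It turns the distribution of $\hat D^\beta_n$ into a boundary crossing probability for a single random walk.

Several earlier works are close to ours. Defant \cite{Defant} determined the permuton limit of a partially bubble-sorted permutation, refining a computation of its support by DiFranco. These are laws of large numbers. To our knowledge, \cite{BJN} contains the strongest previous results on the fluctuations of the curve. Nagaev \cite{Nagaev} and Sakhanenko \cite{Sakh} proved bounds of order $n^{-1/2}$ for walks with iid steps between Lipschitz boundaries. Siegmund \cite{Siegmund} and Keener \cite{Keener} expressed the first correction to the Brownian approximation through skewness and overshoot, and we follow that idea. Their theorems do not cover our walk, whose steps are not identically distributed and whose limiting boundary has a jump. The analysis across levels uses the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT}. Its outcome is an analogue of the Darling--Erd\H os theorem \cite{DE}, with a constant of the Pickands--Piterbarg type studied in \cite{DHJ}.

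Section~\ref{sec:test} recalls the test and Section~\ref{sec:main} states the results. The random walk is constructed in Section~\ref{sec:walk}. The error bound is proved in Section~\ref{sec:rate}, the expansion in Section~\ref{sec:lead}, and the results on several levels in Section~\ref{sec:all}. Section~\ref{sec:ex} gives an example and Section~\ref{sec:disc} lists remaining questions.

\section{The Test Procedure}\label{sec:test}

The null hypothesis states that $X_1,\dots,X_n$ are iid with a given continuous cdf $F_0$. Replacing $X_i$ by $F_0(X_i)$ does not change the statistics, so we take the data to be uniform on $(0,1)$. Steps 1--3 are the procedure of \cite{BJN}, and Step 4 is our addition.

\begin{itemize}
\item[\textbf 1] \textbf{Partial sorting.} One iteration visits the pairs of positions $(1,2),\dots,(n-1,n)$ in turn and swaps each pair that is out of order. Perform $k$ iterations, where $k$ is the integer nearest to $\beta n$. Let $R_i$ be the largest of the first $i$ entries of the result.

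\item[\textbf 2] \textbf{Curves and statistic.} For $0\le u<1$ put
\[
\hat B_n^\beta(u)=\frac1n\sum_{i=1}^n\ind{R_i\le u},\qquad
B^\beta(u)=u\min\Big\{1,\frac{\beta}{1-u}\Big\},
\]
and let $\hat D_n^\beta=\sqrt n\,\sup_u|\hat B_n^\beta(u)-B^\beta(u)|$. We use the formula for $B^\beta$ for every real $\beta$.

\item[\textbf 3] \textbf{Conclusion at one level.} Compare $\hat D^\beta_n$ with the quantiles of $G_\beta(x)=\PP(D^\beta\le x)$, where $D^\beta=\sup|W_1|\vee\sup|W_2|$. Given a standard normal variable $Z$, the processes $W_1,W_2$ are independent Brownian bridges from $(0,0)$ to
\[
\Big(\tfrac{1-\beta}\beta,\sqrt{\tfrac{1-\beta}\beta}\,Z\Big)
\quad\text{and}\quad\big(\beta,\sqrt{\beta(1-\beta)}\,Z\big),
\]
respectively.

\item[\textbf 4] \textbf{Conclusion from all levels.} Reject for large values of
\[
\hat M_n=\max_{1\le k\le n}\sqrt{k/n}\;\hat D_n^{k/n}.
\]
\end{itemize}

As in \cite{BJN}, $\Psi(x;t,a)$ is the probability that a Brownian bridge from $(0,0)$ to $(t,a)$ stays in $[-x,x]$. We write $\kappa_z$ for the density of the time at which a standard Brownian motion leaves $(-z,z)$, and $\phi$ for the standard normal density.

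\section{Main Results}\label{sec:main}

All statements in this section are under the null hypothesis. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. Put
\[
\Delta_n(\beta)=\sup_x\big|\PP(\hat D_n^\beta\le x)-G_\beta(x)\big|.
\]
Theorem~3.4 of \cite{BJN} says that $\Delta_n(\beta)\to0$ for fixed $\beta$. Our first result, proved in Section~\ref{sec:rate}, is uniform in $\beta$ and gives a rate.

\begin{theorem}\label{thm:BE}
For all $n\ge1$ and $\beta\in(0,1]$ we have $\Delta_n(\beta)\le C/\sqrt{\beta n}$.
\end{theorem}

To describe the leading error term we represent $D^\beta$ by a single standard Brownian motion $W$. Let
\[
v_*=\frac1{1-\beta}\in(1,\infty],\qquad b(v)=v+\beta^{-1}\ind{v<v_*}.
\]

\begin{lemma}\label{lem:BM}
The variable $\sqrt\beta D^\beta$ has the law of $\sup_{v\ge0}|W(v)|/b(v)$.
\end{lemma}

For $x>0$ put $z=x\sqrt\beta$ and $T=\inf\{v:|W(v)|\ge zb(v)\}$. Let $h_0(v,y)$ be the probability that a Brownian motion started from $y$ at time $v$ never leaves the region $|y|<zb(v)$. Let $p(v)=1$ for $v<v_*$, and for $v>v_*$ let $p(v)$ be the positive root of $p^2=\beta^2v(1-p)$. Define
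\[
\gamma(p)=\frac16+\frac{(1-p)(3-p)}{3p(2-p)}
\]
and
\begin{equation}\label{eq:Lambda}
\begin{split}
\Lambda_\beta(x)={}&\sqrt\beta\;\EE\Big[\gamma(p(T))\,b(T)\,\big|\partial_yh_0(T,W(T))\big|\,;\ T\notin\{v_*,\infty\}\Big]\\
&+\frac{(2-\beta)x}{2}\,\kappa_z(1-\beta)\,\Psi(x;\beta,\beta x).
\end{split}
\end{equation}
The first term comes from the discreteness of the sample. The second comes from the kink of $B^\beta$ at $1-\beta$ and is zero for $\beta=1$. The next theorem is proved in Section~\ref{sec:lead}.

\begin{theorem}\label{thm:exp}
For fixed $\beta\in(0,1]$ and $x>0$,
\[
\PP(\hat D_n^\beta\le x)=G_\beta(x)+\frac{\Lambda_\beta(x)}{\sqrt n}+o(n^{-1/2}).
\]
Here $\Lambda_\beta(x)>0$ and $\Lambda_\beta(x)\ge G_\beta'(x)/6$, with equality in the latter for $\beta=1$. Moreover
\[
\liminf_{n\to\infty}\sqrt{\beta n}\,\Delta_n(\beta)\ge c\qquad\text{for every }\beta\in(0,1].
\]
\end{theorem}

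Thus Theorem~\ref{thm:BE} is sharp up to an absolute constant at every sorting level. In addition, the true size of the test in Step 3 is below its nominal size for all large $n$.

We turn to several levels. Let $\mathcal K$ be a Kiefer process, that is, a continuous centered Gaussian field on $[0,1]^2$ with covariance $(s\wedge s')(u\wedge u'-uu')$. Put
\[
Z^\beta(u)=\mathcal K\Big(1\wedge\frac\beta{1-u},\,u\Big),\qquad
Y^\beta(u)=\begin{cases}Z^\beta(u)/(1-u)&\text{if }u<1-\beta,\\ Z^\beta(u)&\text{if }u\ge1-\beta.\end{cases}
\]
For each $\beta$, the covariance of $Y^\beta$ is that of the limit process in \cite[Theorem~3.2]{BJN}. By \cite[Section~6]{BJN} we may therefore realize all the variables $D^\beta$ together, as $D^\beta=\sup_u|Y^\beta(u)|$. The last two theorems are proved in Section~\ref{sec:all}.

\begin{theorem}\label{thm:joint}
For each $n\ge2$ the sample can be coupled with $\mathcal K$ so that, with probability at least $1-C/n$, the bounds
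\begin{gather}
\sup_u\Big|\hat B_n^\beta(u)-B^{\beta+Z^\beta(u)/\sqrt n}(u)-\frac{Z^\beta(u)}{\sqrt n}\Big|\le C\Big(\frac{\log n}{\beta n}\Big)^{3/4},\label{eq:curve}\\
\sqrt\beta\,\big|\hat D_n^\beta-D^\beta\big|\le C\,\frac{(\log n)^{3/4}}{(\beta n)^{1/4}}\label{eq:stat}
\end{gather}
hold simultaneously for all $\beta\le1$ with $\beta n\ge(\log n)^5$. In particular $(\hat D_n^{\beta_1},\dots,\hat D_n^{\beta_m})$ converges in distribution to $(D^{\beta_1},\dots,D^{\beta_m})$ for any fixed levels.
\end{theorem}

The functional limit theorem of \cite{BJN} uses the M1 topology because $Y^\beta$ jumps at $1-\beta$. The approximation \eqref{eq:curve} holds in the uniform norm, also in the window where the jump forms.

\begin{theorem}\label{thm:gumbel}
Let $c_n=2\log\log n+\frac12\log\log\log n-\frac12\log\pi$. For every real $x$,
\[
\PP\big(\sqrt{2\log\log n}\;\hat M_n-c_n\le x\big)\longrightarrow\exp\big(-\tfrac32e^{-x}\big).
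\]
\end{theorem}

\section{The Random Walk Representation}\label{sec:walk}

We begin with a familiar property of bubble sort, which is equivalent to formula (4.1) of \cite{BJN}. Put $N_i=\min\{i+k,n\}$.

\begin{lemma}\label{lem:os}
For any data, $R_i$ is the $i$-th smallest of $X_1,\dots,X_{N_i}$.
\end{lemma}

\begin{proof}
Let $i<n$. After one iteration, the first $i$ entries are the previous first $i+1$ entries with the largest removed. By induction, after $k$ iterations they are the $i$ smallest of $X_1,\dots,X_{N_i}$. The case $i=n$ is trivial.
\end{proof}

\begin{lemma}\label{lem:renyi}
Let $p_i=1$ for $i\ge n-k$ and $p_i=(k+1)/(i+k+1)$ for $i<n-k$. Let $E_i$ be standard exponential and $\chi_i$ Bernoulli with mean $p_i$, all independent. Then
\[
(-\log R_i)_{1\le i\le n}\overset{d}{=}\Big(\sum_{m=i}^n\frac{\chi_mE_m}{m}\Big)_{1\le i\le n}.
\]
\end{lemma}

\begin{proof}
The sample maximum $R_n$ has the law of $e^{-E_n/n}$. Let $i<n$ and $N=N_{i+1}$. Condition on the observations after position $N$ and on the order statistics of $X_1,\dots,X_N$ of rank at least $i+1$. By Lemma~\ref{lem:os} these determine $R_{i+1},\dots,R_n$.

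Conditionally, the $i$ remaining order statistics are those of $i$ independent uniform variables on $(0,R_{i+1})$. Their maximum therefore has the law of $R_{i+1}e^{-E_i/i}$. The ranks of $X_1,\dots,X_N$ form an independent uniform permutation.

If $i\ge n-k$, then $N_i=N$ and $R_i$ equals this maximum. Otherwise $N=i+k+1$ and $R_i$ is computed without $X_N$. If the rank of $X_N$ is at least $i+1$, which has probability $p_i$, then $R_i$ again equals this maximum. If the rank is at most $i$, then $R_i=R_{i+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:BM}]
As a function of $t=\beta v/(1+\beta v)$, the process $\beta^{-1/2}W(v)/(v+\beta^{-1})$ is a standard Brownian bridge. This settles $\beta=1$. For $\beta<1$ put $Z=W(v_*)/\sqrt{v_*}$. The range $v\le v_*$ corresponds to $t\le\beta$, and the value at $t=\beta$ is $\sqrt{\beta(1-\beta)}Z$.

As a function of $t=1/(\beta v)$, the process $\beta^{-1/2}W(v)/v$ is a standard Brownian motion. The range $v\ge v_*$ corresponds to $t\le(1-\beta)/\beta$, with end value $\sqrt{(1-\beta)/\beta}\,Z$. The two pieces are independent given $Z$, so they have the joint law of $W_2$ and $W_1$.
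\end{proof}

\section{The Rate of Convergence}\label{sec:rate}

Here we prove Theorem~\ref{thm:BE}. We write $\{\hat D_n^\beta\le x\}$ as the event that a walk stays between two boundaries. We then evaluate a Brownian survival probability along this walk and estimate its expected change.

\subsection{Notation}

Put $\eps=(\beta n)^{-1/2}$, $L=\log(1/\eps)$ and $z=x\sqrt\beta$. We may assume that $\eps$ is smaller than any given absolute constant. A quantity is \emph{negligible} if it is $O(\eps^A)$ for every $A$, uniformly in the other parameters.

We have $b(v)\ge(1+v)/2$ for all $v\ge0$, and $b(v)\le v+2$ for $v\ge2$. Lemma~\ref{lem:BM} thus gives $1-G_\beta(x)\le2e^{-z^2/2}$ and $G_\beta(x)\le Ce^{-c/z^2}$. By monotonicity of cdfs it suffices to treat
\[
1/L\le z\le L.
\]
The letter $K$ denotes a factor $C(1+v+|y|+z+1/z)^C$, where $(v,y)$ is the point under discussion and $y=0$ if only a time is involved. Its constants may change from line to line.

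Step $j$ of the walk corresponds to position $i=n+1-j$ of the array. Define
\[
t_j=\frac in,\qquad \lambda_j=\frac\eps{t_j},\qquad
S_j=\frac{\EE\log R_i-\log R_i}{\beta\eps},\qquad v_j=\operatorname{Var}S_j,\qquad P_j=(v_j,S_j),
\]
and $P_0=(0,0)$. By Lemma~\ref{lem:renyi} the steps $\xi_j=S_j-S_{j-1}$ are independent and can be written as $\lambda_j(\chi_iE_i-p_i)$. They satisfy
\[
\sigma_j^2:=\EE\xi_j^2=\lambda_j^2p_i(2-p_i)\le\lambda_j^2,\qquad
\EE|\xi_j|^q\le3\,q!\,\lambda_j^{q-2}\sigma_j^2\quad(q=2,3,\dots).
\]
Since $\lambda_j$ increases with $j$, Bernstein's inequality and the Berry--Esseen theorem give
\begin{align}
\PP\big(\max_{m\le j}|S_m|>y\big)&\le2\exp\big(-c\min\{y^2/v_j,\ y/\lambda_j\}\big),\label{eq:bern}\\
\sup_y\PP\big(|S_j-S_m-y|\le s\big)&\le C(s+\lambda_j)/\sqrt{v_j-v_m}\qquad(m<j).\label{eq:conc}
\end{align}

For $t>0$ let
\[
\ell(t)=\frac1\beta\log\frac{t}{1\wedge(t+\beta)},\qquad
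\nu(t)=\frac1\beta\Big(\frac1t-\frac1{1\wedge(t+\beta)}\Big).
\]
Then $\ell(B^\beta(u))=\beta^{-1}\log u$, the function $\nu$ decreases, $\nu(1-\beta)=v_*$, and $\ell'(t)=b(\nu(t))$ for $t\ne1-\beta$. Direct computation also gives
\begin{equation}\label{eq:elem}
\nu(t)\le\frac1{t(t+\beta)}\le\ell'(t)\le\frac1{\beta t},
\end{equation}
and, for $t\le1$, the bounds $1/t\le1+\nu(t)$ and $1\le|\nu'(t)|\le1/(\beta t^2)$.

By Lemma~\ref{lem:os}, $-\log R_i$ has mean $\sum_{m=i}^{N_i}m^{-1}$ and variance $\sum_{m=i}^{N_i}m^{-2}$. Comparing these sums with integrals yields
\begin{equation}\label{eq:theta}
\theta_j:=\frac{\beta^{-1}\EE\log R_i-\ell(t_j)}\eps=O(\lambda_j),\qquad v_j=\nu(t_j)+O(\lambda_j^2).
\end{equation}
With this notation,
\begin{equation}\label{eq:S}
S_j=\theta_j+\eps^{-1}\big(\ell(t_j)-\ell(B^\beta(R_i))\big).
\end{equation}

\subsection{The boundaries}

Since $x/\sqrt n=\eps z$, the event $\{\hat D_n^\beta\le x\}$ says that
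\begin{equation}\label{eq:constr}
t_j-\eps z\le B^\beta(R_i)\le t_j+\eps z-1/n
\end{equation}
for every $j$. Let $J$ be the last index with $\nu(t_J)\le L^4$. For $j\le J$ we have $\lambda_j\le K\eps\le\eps L^C$, and $v_J=L^4+o(1)$.

\begin{lemma}\label{lem:tail}
The probability that \eqref{eq:constr} fails for some $j>J$ is negligible.
\end{lemma}

\begin{proof}
Let $j>J$ and $t_j\ge\eps z/8$. Then $\lambda_j\le2\eps\nu(t_j)$, and $v_j\le2\nu(t_j)$ by \eqref{eq:theta}. By \eqref{eq:elem}, $\ell'\ge\nu(t_j)/4$ on $(0,2t_j]$. So by \eqref{eq:S} the event $|B^\beta(R_i)-t_j|>\eps z/16$ forces $|S_j|\ge cz\nu(t_j)$. By \eqref{eq:bern} its probability is at most $2e^{-cL^2}$.

Apply this to $O(L/\eps)$ of these indices, including the first and the last, with consecutive values of $t_j$ at most $\eps z/8$ apart. If none of the events occurs, then $|B^\beta(R_i)-t_j|\le\eps z/2$ for all $j>J$, because $B^\beta(R_i)$ is nonnegative and monotone in $i$.
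\end{proof}

For $j\le J$, condition \eqref{eq:constr} is equivalent to $-a_j^-\le S_j\le a_j^+$, where
\begin{equation}\label{eq:a}
a_j^+=\theta_j+\frac1\eps\int_{t_j-\eps z}^{t_j}\ell'(t)\,dt,\qquad
a_j^-=-\theta_j+\frac1\eps\int_{t_j}^{t_j+\eps z-1/n}\ell'(t)\,dt.
\end{equation}
Both boundaries drop steeply when the interval of integration passes $1-\beta$, and the lower one does so later. Accordingly, put $v^+=v_*$. Put $v^-=\nu(1-\beta-\eps z)$ if $v_*\le2L^4$, and $v^-=v_*$ otherwise. Let
\[
b^\pm(v)=v+\beta^{-1}\ind{v<v^\pm}.
\]

\begin{lemma}\label{lem:bdry}
We have $|a_j^\pm-a_{j-1}^\pm|\le K\eps$ for $2\le j\le J$. For each $j\le J$ and each sign, either the boundary is \emph{regular}, meaning
\begin{equation}\label{eq:reg}
a_j^\pm=zb^\pm(v_j)\big(1+O(K\eps)\big),
\end{equation}
or it is \emph{steep}, meaning that $v_j\le v^\pm+K\eps^2$ and
\begin{equation}\label{eq:steep}
zv^\pm+\frac{(v^\pm-v_j)_+}{K\eps}-K\eps\le a_j^\pm\le z(v_j+\beta^{-1})(1+K\eps).
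\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:theta} and \eqref{eq:a}, since $\ell'\le K/\beta$ on the intervals involved and $1/(\beta n)=\eps^2$.

On either side of $1-\beta$, the integrand in \eqref{eq:a} varies by a factor $1+O(K\eps)$. As $b^\pm\ge1$, additive errors $O(K\eps)$ may be treated as relative errors. If $v_*>2L^4$, the interval lies to the right of $1-\beta$ and \eqref{eq:reg} holds. Otherwise let $d=t_j-(1-\beta)$ for the upper boundary and $d=t_j+\eps z-(1-\beta)$ for the lower one. In both cases $v^\pm=\nu(t_j-d)$.

\emph{Case I: $d\ge\eps z$.} The interval lies to the right of $1-\beta$. Also $v_j<v^\pm$, by \eqref{eq:theta} and $|\nu'|\ge1$. So \eqref{eq:reg} holds.

\emph{Case II: $d\le0$.} The interval lies to the left of $1-\beta$, so $a_j^\pm=zv_j+O(K\eps)$. If $v_j\ge v^\pm$, this is \eqref{eq:reg}. If not, then $v^\pm-v_j\le K\eps^2$ and \eqref{eq:steep} holds.

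\emph{Case III: $0<d<\eps z$.} Now $v_*\le K$, $v^\pm=v_*+O(K\eps)$ and
\[
-K\eps^2\le v^\pm-v_j\le Kd/\beta+K\eps^2.
\]
Up to a factor $1+O(K\eps)$, the integrand is $v_*$ to the left of $1-\beta$ and $v_*+\beta^{-1}$ to the right. The right part has length at least $d-1/n$. Hence $a_j^\pm\ge zv_*+d/(2\beta\eps)-K\eps$, which gives the lower bound in \eqref{eq:steep}. The upper bound follows from $|v_j-v_*|\le K\eps/\beta$.
\end{proof}

If both alternatives hold, we call the boundary regular.

\subsection{The Brownian survival probability}

Let
\[
\Omega=\{(v,y):v>-\tfrac12,\ -zb^-(v)<y<zb^+(v)\}.
\]
For $(v,y)\in\Omega$, let $h(v,y)$ be the probability that a Brownian motion started there stays in $\Omega$ forever. This function solves the heat equation $\partial_vh+\frac12\partial_y^2h=0$ in $\Omega$ and tends to zero at the upper and lower boundaries. We call the points $(v^+,zv^+)$ and $(v^-,-zv^-)$ the \emph{corners}. There are none if $\beta=1$.

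Distances and balls refer to the metric $|y-y'|+|v-v'|^{1/2}$. Let $r=\min\{z,1/z\}/100$, and let $\varrho(P)$ be the minimum of $r$ and the distance from $P$ to the corners. We extend $h$ beyond $\Omega$ by reflection. If $d=\pm y-zb^\pm(v)$ lies in $[0,\varrho(v,y)/4]$, put
\[
h(v,y)=-e^{2zd}\,h(v,y\mp2d).
\]
At all other points outside $\Omega$ put $h=0$. Thus $|h|\le2$. Finally, for a small absolute constant $c$, define the weight
\[
w(v,y)=\exp\Big(-cz^{-2}\ind{v\le4}-cz^2(1+v)\ind{|y|\le z(1+v)/6}\Big).
\]

\begin{lemma}\label{lem:h}
Let $P=(v,y)$, with $v\ge0$ and $\varrho=\varrho(P)>0$, lie within distance $\varrho/100$ of $\Omega$. On the ball of radius $\varrho/200$ about $P$, the function $h$ solves the heat equation and
\[
|\partial_v^m\partial_y^qh|\le Kw(P)\,\varrho^{1-2m-q}\qquad(1\le2m+q\le4).
\]
If $\varrho<r$, then also $|h|\le K\varrho$ on this ball.
\end{lemma}

\begin{proof}
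Let $\mathcal B$ be the ball of radius $\varrho/100$ about $P$. Near a straight piece of the boundary use the coordinates $(v,d)$. The function $g=e^{-zd}h$ solves $\partial_vg+\frac12\partial_d^2g=\frac12z^2g$ and vanishes at $d=0$. Its odd extension is therefore a solution, and this is the extension defined above.

Suppose instead that $P$ is near a vertical piece of the boundary, at time $v^\pm$. Since $P$ is at distance at least $\varrho$ from the corner, $h=0$ on the part of $\mathcal B$ with $v\ge v^\pm$. On the other part, $h$ tends to zero as $v\uparrow v^\pm$, so the continuation by zero is again a solution. Hence $h$ solves the heat equation on $\mathcal B$.

The interior estimates for the heat equation \cite[Section~2.3.3]{Evans} bound $|\partial_v^m\partial_y^qh|$ on the smaller ball by $C\varrho^{-2m-q}\operatorname{osc}_{\mathcal B}h$. It remains to show that $\operatorname{osc}_{\mathcal B}h\le Kw(P)\varrho$.

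Let $Q=e^{-c/z^2}$ if $v\le4$ and $Q=1$ otherwise. Since $b^\pm\le8$ on $[5,6]$, we have $|h|\le CQ$ on $\mathcal B$. Since $\Omega$ contains the cone $|y|<z(1+v)/2$, we also have, at every point of this cone,
\begin{equation}\label{eq:cone}
1-h(v,y)\le2\exp\big(-z(z(1+v)/2-|y|)\big).
\end{equation}
If $\varrho=r$, these two bounds and their geometric mean give the claim, because $1/r\le K$.

If $\varrho<r$, then $|y|>z(1+v)/6$. All points of $\mathcal B$ and their mirror images lie within $2\varrho$ of a corner. A surviving path started from such a point at time $v'$ must stay on one side of the line $y=\pm zv$ for half a unit of time after $v'\vee v^\pm$. This has probability at most $K\varrho$. The Markov property then gives $|h|\le K\varrho Q$ on $\mathcal B$.
\end{proof}

Next we measure the effect of the delay of the lower corner.

\begin{lemma}\label{lem:delay}
We have $0\le h(0,0)-G_\beta(x)\le C\eps$. For fixed $\beta$ and $x$, the quantity $\sqrt n\,(h(0,0)-G_\beta(x))$ converges to the second term of \eqref{eq:Lambda}.
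\end{lemma}

\begin{proof}
We may assume $v^->v_*$. By Lemma~\ref{lem:BM}, the difference is the probability that $W$ stays in $\Omega$ but touches the line $-zv$ during $[v_*,v^-)$. On this event the Brownian motion $tW(1/t)$ first leaves $(-z,z)$ through $-z$, at a time in $I=(1/v^-,1-\beta]$. The latter event has probability $\frac12\int_I\kappa_z$, and
\[
|I|=1-\beta-(1-\beta-\eps z)(1-\eps z)=(2-\beta)\eps z-\eps^2z^2.
\]
By scaling, $z\kappa_z(t)\le C\min\{1/z,z/t\}$. This proves the bound if $\beta\le1/2$.

If $\beta>1/2$, survival also requires $|W(1)|<3z$. Given the path on $[v_*,\infty)$, the variable $W(1)$ is normal with variance $\beta$. We gain a factor $\min\{1,Cz\}$, and the bound follows again.

Now fix $\beta<1$ and $x$. Given an exit through $-z$ during $I$, the process $tW(1/t)$ stays within $o(1)$ of $-z$ for the rest of $I$, with probability tending to one. In the proof of Lemma~\ref{lem:BM}, the value $W(v_*)=-zv_*$ corresponds to $W_2(\beta)=-\beta x$. So the conditional probability of staying in $\Omega$ tends to $\Psi(x;\beta,\beta x)$. Since $\eps z=x/\sqrt n$, the limit follows.
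\end{proof}

\subsection{Proof of the bound}

Let $\tau$ be the first $j\ge1$ such that \eqref{eq:constr} fails, or $|S_j|>L^4$, or $j=J$. We speak of an \emph{exit} if \eqref{eq:constr} fails at $\tau$. By Lemma~\ref{lem:bdry}, each $P_j$ with $j<\tau$ lies within $\eps L^C$ of $\Omega$. Put $\delta=\eps^{2/3}$, which is much larger than $\eps L^C$.

\begin{lemma}\label{lem:weights}
For any factor $K$, the variables
\[
M_l=\max\{K(P_j)w(P_j):\ j\le\tau,\ l\le v_j<l+1\},\qquad l=0,1,\dots,
\]
with $\max\emptyset=0$, satisfy $\|M_l\|_5\le C(1+l)^{-2}$. Moreover
\begin{equation}\label{eq:vol}
\sum_{j\le J}\sigma_j^2\,\PP\big(\varrho(P_{j-1})\le s\big)\le Cs^3\qquad(\delta/2\le s<r).
\end{equation}
\end{lemma}

\begin{proof}
Only $l\le v_J$ matters. Let $w_l$ be the maximum of $w(P_j)$ over the indices defining $M_l$. By \eqref{eq:bern}, $\EE w_l^{10}\le Ce^{-cz^2(1+l)}$.

We also have $\EE w_l^{10}\le Ce^{-c/z^2}$. For $l\le3$ this holds by the definition of $w$. For $l\ge4$ we have $w_l=0$ unless $|S_j|\le7z$ for all $j$ with $v_j\in[3,4)$. For small $z$, split this time interval into $c/z^2$ blocks of length at least $Cz^2$. By \eqref{eq:conc}, each block has an increment of absolute value at most $14z$ with probability at most $1/2$, and the blocks are independent.

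Together the two bounds give
\[
\EE w_l^{10}\le C\exp\big(-c(z^2+z^{-2}+\sqrt l\,)\big).
\]
By \eqref{eq:bern}, the tenth moment of the corresponding maximum of $K(P_j)$ is at most polynomial in $l$, $z$ and $1/z$. The Cauchy--Schwarz inequality proves the first claim.

If $\varrho(P_j)\le s<r$, then $|v_j-v^\pm|\le s^2$ and $|S_j\mp zv^\pm|\le s$ for one of the signs. Since $v^\pm\ge1$, the bound \eqref{eq:vol} follows from \eqref{eq:conc}.
\end{proof}

Choose a smooth cutoff $\psi$ with values in $[0,1]$ that vanishes where $\varrho\le\delta$, equals one where $\varrho\ge2\delta$, and satisfies $|\partial_v^m\partial_y^q\psi|\le C\delta^{-2m-q}$ for $2m+q\le4$. Let $f=\psi h$. By Lemma~\ref{lem:h}, the derivatives of $f$ obey the same bounds as those of $h$, with $w$ replaced by one.

\emph{Step 1: the expected change of $f$.} The event $\xi_j>\lambda_jL^2$ has probability at most $p_ie^{-L^2}$, and $\sum_{j\le J}p_i\le v_J/\eps^2$. Such steps therefore contribute negligibly to the sums below, and so do their contributions to the moments of $\xi_j$. All other steps move the point by at most $\eps L^C$.

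Let $\tau\ge j$ and $\varrho=\varrho(P_{j-1})$. If $\varrho<\delta/2$, then $f$ vanishes before and after a step of this size. Otherwise Taylor's formula shows that the conditional mean of $f(P_j)-f(P_{j-1})$ is
\[
\sigma_j^2\big(\partial_v+\tfrac12\partial_y^2\big)f(P_{j-1})+\tfrac16\EE\xi_j^3\;\partial_y^3f(P_{j-1})+O\big(\sigma_j^2\eps^2L^C\varrho^{-3}\big).
\]
We sum over $j$ and use \eqref{eq:vol}. The first term vanishes unless $\varrho\le2\delta$, where it is at most $\sigma_j^2L^C/\delta$ in absolute value. Its total is $O(\delta^2L^C)$. The remainders total $O(\eps^2L^C)$. The part of the second term with $\varrho\le2\delta$ totals $O(\eps\delta L^C)$. Hence
\begin{equation}\label{eq:tel}
\EE f(P_\tau)=h(0,0)+\mathcal T+O(\eps^{5/4}),
\end{equation}
where
\[
\mathcal T=\frac16\sum_{j\le J}\EE\xi_j^3\;\EE\big[\partial_y^3h(P_{j-1});\ \tau\ge j,\ \varrho(P_{j-1})>2\delta\big].
\]

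We have $|\EE\xi_j^3|\le K\eps\sigma_j^2$ and $|\partial_y^3h|\le Kw\,(r/\varrho)^2$. By \eqref{eq:vol},
\[
\sum_{j:\ l\le v_{j-1}<l+1}\sigma_j^2\,\EE\big[(r/\varrho(P_{j-1}))^{5/2};\ \varrho(P_{j-1})>2\delta\big]\le C.
\]
H\"older's inequality with exponents $5$ and $5/4$ now gives
\begin{equation}\label{eq:T}
|\mathcal T|\le C\eps\sum_l\|M_l\|_5\le C\eps.
\end{equation}

\emph{Step 2: the value of $f$ at the stopping time.} We discard the event of Lemma~\ref{lem:tail}, the event $|S_J|>z(1+v_J)/6$, and the event that $|S_j|>L^4$ or $\xi_j>\lambda_jL^2$ for some $j\le J$. All have negligible probability. Now $\hat D_n^\beta\le x$ exactly when there is no exit. In that case $\tau=J$, and $1-f(P_\tau)$ is negligible by \eqref{eq:cone}.

Consider an exit through a steep boundary. If $\varrho(P_\tau)\le\delta$, then $f(P_\tau)=0$. Otherwise put $d=\pm S_\tau-zv^\pm$ and $s=v^\pm-v_\tau$. By Lemma~\ref{lem:bdry},
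\[
|d|+|s|^{1/2}>\delta,\qquad s\ge-\eps^2L^C,\qquad d\ge s_+/(\eps L^C)-\eps L^C.
\]
These imply $d\ge\delta/2$ and $s\le\eps L^Cd$. If $s\le0$, then $h(P_\tau)=0$. If $s>0$, a surviving Brownian path from $P_\tau$, or from its mirror image, has to travel at least $d/2$ in time $s$. Then $|h(P_\tau)|\le2e^{-d^2/(8s)}$, which is negligible.

Combining this with \eqref{eq:tel}, we obtain
\begin{equation}\label{eq:main}
\PP(\hat D_n^\beta\le x)=h(0,0)+\mathcal T+\mathcal E+O(\eps^{5/4}),\qquad
\mathcal E=-\EE[f(P_\tau);\ \text{regular exit}].
\end{equation}

\emph{Step 3: regular exits.} Let $U=\pm S_\tau-a_\tau^\pm$ be the overshoot. Downward steps are at most $\lambda_j$, and the boundaries move by at most $K\eps$ per step. So $U\le K\eps$ at a lower exit. At an upper exit, lack of memory gives $U\le K\eps+\lambda_\tau E'$, where $E'\ge0$ is stochastically dominated by a standard exponential variable.

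By \eqref{eq:reg}, $zb^\pm(v_\tau)\le2|S_\tau|$. Hence $|{\pm S_\tau}-zb^\pm(v_\tau)|\le K(P_\tau)\eps(1+E')$. Since $h$ vanishes at $(v_\tau,\pm zb^\pm(v_\tau))$, Lemma~\ref{lem:h} gives
\begin{equation}\label{eq:exit}
|f(P_\tau)|\le\eps(1+E')\max_lM_l
\end{equation}
outside the discarded events. Thus $|\mathcal E|\le C\eps$. Together with \eqref{eq:T}, \eqref{eq:main} and Lemma~\ref{lem:delay}, this proves Theorem~\ref{thm:BE}. \qed

\section{The Leading Error Term}\label{sec:lead}

We prove Theorem~\ref{thm:exp} by finding the limits of $\mathcal T/\eps$ and $\mathcal E/\eps$ in \eqref{eq:main}. Fix $\beta$ and $x$. It suffices to consider subsequences along which $k-\beta n$ converges. In this section, \emph{locally} means uniformly for times in compact subsets of $[0,\infty)\setminus\{v_*\}$.

If $v=\nu(t)>v_*$, then $p(v)=\beta/(t+\beta)$. Hence $p_i=p(v_j)+o(1)$ locally, and $\beta b(v)=p(v)/t$ on both sides of $v_*$. Apply Taylor's formula in \eqref{eq:a}, and use
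\[
\sum_{m=i}^{N}\frac1m=\log\frac Ni+\frac1{2i}+\frac1{2N}+O(i^{-2})
\]
for $\theta_j$. This gives, locally,
\begin{equation}\label{eq:aexp}
a_j^\pm=zb(v_j)-\tfrac12\lambda_jp(v_j)\pm\eps g(v_j)+o(\eps),
\end{equation}
with a function $g$ that is continuous away from $v_*$. The symmetric correction comes from the term $1/n$ in \eqref{eq:a}, since $\ell'(t_j)/(n\eps)=\lambda_jp(v_j)+o(\eps)$.

By the invariance principle, the walk with time $v_j$ converges to $W$. Its exit time and exit point converge jointly with it to $(T,W(T))$. Indeed, $W$ crosses a line immediately after touching it, and almost surely it avoids the four endpoints of the vertical pieces. Also $h\to h_0$ pointwise. By Lemma~\ref{lem:h}, the first three derivatives in $y$ converge locally, up to the boundary.

\subsection{The skewness term}

The function $h_0$ is even in $y$, so $\EE[\partial_y^3h_0(v,W(v));T>v]=0$ for $v\ne v_*$. The part of $\mathcal T$ from a compact set of times avoiding $v_*$ is therefore $o(\eps)$. The H\"older estimate behind \eqref{eq:T} bounds the part with $|v_{j-1}-v_*|\le\eta$ by $C\eps\eta^{1/5}$ for large $n$, and the part with $v_{j-1}\ge l$ by $C\eps/l$. Hence $\mathcal T=o(\eps)$.

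\subsection{The exit term}

By \eqref{eq:exit}, the variables $f(P_\tau)/\eps$ at regular exits are uniformly integrable. Late exits have small probability. So do regular exits at times near $v_*$, since they occur near one of the four endpoints. We may thus restrict $v_\tau$ to a compact set avoiding $v_*$. There all exits are regular for large $n$, and by \eqref{eq:aexp}
\begin{equation}\label{eq:lin}
-f(P_\tau)=\big|\partial_yh_0(v_\tau,zb(v_\tau))\big|\,\big(U-\tfrac12\lambda_\tau p(v_\tau)\pm\eps g(v_\tau)\big)+o(\eps),
\end{equation}
where the error is meant in $L^1$.

The boundaries now move by $o(\eps)$ per step. Only a step with $\chi_i=1$ can cross the upper one. So, given an upper exit at a given step, $U/\lambda_\tau$ is exactly standard exponential.

For lower exits, first consider the homogeneous walk with steps $\xi=\chi E-p$, where $\chi$ is Bernoulli with mean $p$. The second and third moments of $\xi$ are
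\[
\mu_2=p(2-p),\qquad\mu_3=2p(3-3p+p^2).
\]
The ascending ladder height is standard exponential. If $H$ is the absolute value of the descending ladder height, the Wiener--Hopf factorization \cite[Chapter~XVIII]{Feller} reads
\[
1-\EE e^{s\xi}=\frac{-s}{1-s}\,\big(1-\EE e^{-sH}\big).
\]
Comparing coefficients gives
\[
\rho(p):=\frac{\EE H^2}{2\,\EE H}=1-\frac{\mu_3}{3\mu_2}.
\]
The variable $H$ is bounded and non-arithmetic. By the renewal theorem \cite[Chapter~XI]{Feller}, the mean overshoot below $-a$ tends to $\rho(p)$ as $a\to\infty$.

To transfer this to our walk, fix $A>2$ and condition on the path until it first comes within $A\lambda_j$ of the lower boundary. Stopping at this moment does not change the limiting exit time and side. In units of $\lambda_j$, the remaining distance lies in $[A-2,A]$. In the same units, over any fixed number of further steps, the boundary becomes constant and the steps converge to those of the homogeneous walk with $p=p(T)$. That walk crosses the boundary after finitely many steps. It can land exactly on the boundary only if all its variables $\chi$ vanish until then, which has probability at most $(1-p)^{A-2}$.

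Since $U/\lambda_\tau\le2$, the conditional mean of $U/\lambda_\tau$ differs from $\rho(p)$, in the limit $n\to\infty$, by a bounded amount that tends to zero as $A\to\infty$. By dominated convergence we may replace $U$ by $\lambda_\tau\rho(p(v_\tau))$ at lower exits.

Given $T$, the two sides are equally likely. So the terms $\pm\eps g$ in \eqref{eq:lin} cancel in the limit, and the last bracket may be replaced by
\[
\frac{\lambda_\tau}2\big(1+\rho(p)-p\big)=\lambda_\tau\,\frac{6-6p+p^2}{6(2-p)}=\lambda_\tau\,p\,\gamma(p)=\beta\eps\,b(v_\tau)\gamma(p)+o(\eps),
\]
where $p=p(v_\tau)$. As $\beta\eps=\sqrt{\beta/n}$, we conclude that $\sqrt n\,\mathcal E$ converges to the first term of \eqref{eq:Lambda}. With \eqref{eq:main} and Lemma~\ref{lem:delay}, this proves the expansion.

\subsection{Positivity and the lower bound}

Let $h_1$ be defined like $h_0$, with $z+\eta$ in place of $z$. By the strong Markov property,
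\[
h_1(0,0)-h_0(0,0)=\EE[h_1(T,W(T));\ T<\infty].
\]
Lemma~\ref{lem:h} applies to $h_1$ and gives $|\partial_yh_1|\le K$. On $\{T=v_*\}$ the integrand is $O(\eta)$, and it vanishes unless $|W(v_*)|$ is within $\eta v_*$ of $zv_*$. This part is $O(\eta^2)$. Elsewhere the exit point is at distance $\eta b(T)$ from the new boundary. Dividing by $\eta$ and letting $\eta\downarrow0$, dominated convergence gives
\[
G_\beta'(x)=\sqrt\beta\;\EE\big[b(T)\,|\partial_yh_0(T,W(T))|;\ T\notin\{v_*,\infty\}\big].
\]
Since $\gamma\ge1/6=\gamma(1)$, we get $\Lambda_\beta\ge G_\beta'/6$ and $\Lambda_1=G_1'/6>0$. For $\beta<1$ the second term of \eqref{eq:Lambda} is strictly positive.

It remains to show that $\sup_x\Lambda_\beta(x)\ge c/\sqrt\beta$. If $\beta\ge1/2$, then $G_\beta(3)\ge1-2e^{-9/4}$. So $\sup_xG'_\beta(x)\ge c$, which suffices. If $\beta<1/2$, take $x=\beta^{-1/2}$, so that $z=1$. Subtracting the mean from the bridge gives
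\[
\Psi(x;\beta,\beta x)\ge G_1\big((1-\beta)/\beta\big)\ge G_1(1).
\]
The density $\kappa_1$ is bounded below on $[1/2,1]$, so the second term of \eqref{eq:Lambda} is at least $c/\sqrt\beta$. This completes the proof of Theorem~\ref{thm:exp}. \qed

\section{Combining Sorting Levels}\label{sec:all}

We now prove Theorems~\ref{thm:joint} and~\ref{thm:gumbel}. The auxiliary notation of Sections~\ref{sec:rate} and~\ref{sec:lead} is no longer in force. All levels are expressed through the process
\[
\alpha(j,u)=\sum_{i\le j}\big(\ind{X_i\le u}-u\big).
\]

\begin{lemma}\label{lem:id}
Let $\beta=k/n$ with $k\ge1$, and let $u\in[0,1)$. Let $N$ be the largest $j\le n$ such that at most $k$ of $X_1,\dots,X_j$ exceed $u$. Put $\zeta=\alpha(N,u)/n$ and $q=\max\{1-u,\beta\}$. Then
\[
\hat B_n^\beta(u)=B^{\beta+\zeta}(u)+\zeta,\qquad
\Big|\frac Nn-\frac\beta q\Big|\le\frac{|\zeta|}q,\qquad
\big|\hat B_n^\beta(u)-B^\beta(u)\big|\le\frac{2|\zeta|}q.
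\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:os}, $n\hat B_n^\beta(u)$ is the number of $i\le N$ with $X_i\le u$. Thus $\hat B_n^\beta(u)=uN/n+\zeta$. Counting the other indices gives
\[
(1-u)N/n-\zeta\le\beta,\qquad\text{with equality if }N<n.
\]
Hence $N/n=\min\{1,(\beta+\zeta)/(1-u)\}$, which proves the identity. It also proves the second claim when $1-u\ge\beta$. When $1-u<\beta$, either $N=n$ or $0\le\beta(1-N/n)\le\beta-(1-u)N/n=-\zeta$. The third claim follows from the second, since $B^\beta(u)=u\beta/q$.
\end{proof}

\subsection{Simultaneous approximation}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
We may assume that $n$ is large. By \cite[Theorem~4]{KMT} there is a coupling such that, with probability at least $1-C/n$,
\[
\max_{j\le n}\sup_u\big|\alpha(j,u)-\sqrt n\,\mathcal K(j/n,u)\big|\le C(\log n)^2.
\]
With probability at least $1-C/n$, every increment of $\mathcal K$ between two points is at most $C\sqrt{(s+1/n)\log n}$ in absolute value, where $s$ is its variance. This follows from a union bound on a grid of mesh $n^{-4}$, because the $\frac14$-H\"older norm of $\mathcal K$ has a finite second moment. We work on these two events.

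Let $\beta n\ge(\log n)^5$, $q=\max\{1-u,\beta\}$ and $\eta_q=\sqrt{\log n/(qn)}$. Take $N$ and $\zeta$ from Lemma~\ref{lem:id} at level $k/n$. We have $|\zeta|\le Cq\eta_q$. Since $|k/n-\beta|\le1/(2n)$, the lemma gives $|N/n-\beta/q|\le C\eta_q$. The increment of $\mathcal K$ from $(N/n,u)$ to $(\beta/q,u)$ is therefore controlled by the bound above with $s\le Cq\eta_q$, and
\[
\big|\zeta-Z^\beta(u)/\sqrt n\big|\le Cq\eta_q^{3/2}+C(\log n)^2/n\le Cq\eta_q^{3/2}.
\]
On the range $|a-\beta|\le Cq\eta_q$, the map $a\mapsto B^a(u)$ has Lipschitz constant at most $2/q$. Indeed, it is constant there if $1-u<\beta/2$. The identity in Lemma~\ref{lem:id} now gives \eqref{eq:curve}.

For \eqref{eq:stat} put $\eta=\eta_\beta$ and
\[
\widetilde Y(u)=\sqrt n\,\big(B^{\beta+Z^\beta(u)/\sqrt n}(u)-B^\beta(u)\big)+Z^\beta(u).
\]
Since $Z^\beta(u)$ has variance at most $\beta$, we have $|Z^\beta(u)|/\sqrt n\le C_1\beta\eta$ for an absolute constant $C_1$. Outside the window $\{u:|1-u-\beta|\le C_1\beta\eta\}$ we thus have $\widetilde Y=Y^\beta$.

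Inside the window, both $|\widetilde Y|$ and $|Y^\beta|$ are at most $|Z^\beta(u)|/(1-u)$. Both equal this bound at the left endpoint, also when that endpoint is $0$. Increments of $Z^\beta$ within the window have variance at most $C\beta\eta$, so the bound oscillates there by at most $C\sqrt{\eta\log n/\beta}$. Hence $\sup|\widetilde Y|$ and $D^\beta$ differ by at most this amount. By \eqref{eq:curve}, the same holds for $\sup|\widetilde Y|$ and $\hat D_n^\beta$. This proves \eqref{eq:stat}.
\end{proof}

\subsection{The maximum over all levels}

Write $\mathcal K(t,1-a)=\mathcal W(t,a)-a\mathcal W(t,1)$ with a Brownian sheet $\mathcal W$, and define
\[
\Gamma(s,t)=\sqrt t\,e^{s/2}\,\mathcal W(t,e^{-s}),\qquad s\ge0,\quad 0<t\le1.
\]
This field is stationary in $s$. For $u<1-\beta$, the substitution $1-u=e^{-s}$, $\beta=te^{-s}$ gives
\begin{equation}\label{eq:Gamma}
\sqrt\beta\,Y^\beta(u)=\Gamma(s,t)-\sqrt t\,e^{-s/2}\,\mathcal W(t,1).
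\end{equation}
The next lemma is a result of the type in \cite{DHJ}. We derive it directly.

\begin{lemma}\label{lem:ext}
For every $S>0$, as $y\to\infty$,
\[
\PP\Big(\sup_{s\le S,\ t\le1}|\Gamma(s,t)|>y\Big)\sim\tfrac32\,S\,y\,\phi(y).
\]
\end{lemma}

\begin{proof}
Put $1/t=1+a$. Comparing covariances, we can write $t^{-3/2}\Gamma(s,t)=U(s)+\Theta(s,a)$. Here $U$ and $\Theta$ are independent centered Gaussian, with covariances $e^{-|s-s'|/2}$ and $e^{-|s-s'|/2}(a\wedge a')$. Then $\Gamma(s,t)>y$ means
\[
U(s)+\Theta(s,a)>y(1+a)^{3/2}.
\]
Let $U^*=\max_{[0,S]}U$. Pickands' theorem \cite{Pickands} gives $\PP(U^*>y)\sim\frac12Sy\phi(y)$. Consequently $\PP(U^*>y-\xi/y)/\PP(U^*>y)$ tends to $e^\xi$ locally uniformly in $\xi\ge0$. For large $y$ it is at most $C_Se^\xi$ for all $\xi\ge0$.

Let $\Xi_S=\sup_{s\le S,\,a\ge0}(\Theta(s,a)-\frac32a)$. By scaling and Gaussian concentration,
\[
\EE e^{\Xi_S}\le\sum_{m\ge0}\exp\big(C_S\sqrt{m+1}+\tfrac12(m+1)-\tfrac32m\big)<\infty.
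\]
As $S\downarrow0$, the variable $\Xi_S$ decreases to $\Xi_0$, which is exponential with rate $3$. Hence $\EE e^{\Xi_S}\to3/2$.

Since $(1+a)^{3/2}\ge1+\frac32a$, scaling in $a$ gives
\[
\PP(\sup\Gamma>y)\le\PP(U^*+\Xi_S/y>y)\sim\tfrac12Sy\phi(y)\,\EE e^{\Xi_S}.
\]
Applying this on short subintervals of $[0,S]$ and summing, we get the upper bound $(\frac34+o(1))Sy\phi(y)$.

For the lower bound use only the point $s^*$ where $U$ is maximal. The process $\Theta(s^*,\cdot)$ is a standard Brownian motion independent of $U$. The variable
\[
y\sup_{a\ge0}\big(\Theta(s^*,a)-y((1+a)^{3/2}-1)\big)
\]
converges in law to $\Xi_0$. Fatou's lemma gives the matching lower bound.

Finally, all covariances of $\Gamma$ are nonnegative, so increasing events are positively correlated \cite{Pitt}. Thus $\PP(\sup\Gamma>y,\ \inf\Gamma<-y)\le\PP(\sup\Gamma>y)^2$, and taking absolute values doubles the asymptotics.
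\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
Let $y=(x+c_n)/\sqrt{2\log\log n}$, so that $y\phi(y)\log n\to e^{-x}$. We first show that
\begin{equation}\label{eq:gauss}
\PP\Big(\sup_{s\le H,\ t\le1}|\Gamma(s,t)|\le y\Big)\to\exp\big(-\tfrac32e^{-x}\big)\qquad\text{whenever }H\sim\log n.
\end{equation}
The path-valued process $s\mapsto e^{s/2}\mathcal W(\cdot,e^{-s})$ is the stationary Ornstein--Uhlenbeck process on Wiener space. Let $A$ depend on its values up to some time, and $A'$ on its values from $g$ time units later onwards. With $\rho=e^{-g/2}$, its spectral gap and Nelson's hypercontractive inequality \cite{Nelson} give
\begin{equation}\label{eq:mix}
|\PP(A\cap A')-\PP(A)\PP(A')|\le\rho,\qquad
\PP(A\cap A')\le\big(\PP(A)\PP(A')\big)^{1/(1+\rho)}.
\end{equation}

Let $A_j$ be the event that $|\Gamma|>y$ somewhere on $[j,j+1]\times(0,1]$, and let $p=\PP(A_0)$. By Lemma~\ref{lem:ext}, $Hp\to\frac32e^{-x}$ and $\PP(A_0\cup A_1)\sim2p$. So $\PP(A_0\cap A_1)=o(p)$. By \eqref{eq:mix}, $\PP(A_0\cap A_j)\le p^{6/5}$ for $j\ge2$. Bonferroni's inequalities show that a union of $l=\lfloor H^{1/10}\rfloor$ consecutive events $A_j$ has probability $(1+o(1))lp$.

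Divide $[0,H]$ into such blocks, separated by gaps of length $\lfloor H^{1/20}\rfloor$. The gaps and the final incomplete block contain an exceedance with probability $o(1)$. By \eqref{eq:mix}, the blocks may be treated as independent, with total error $o(1)$. This proves \eqref{eq:gauss}.

\emph{Large levels.} Let $\beta_n=\lceil(\log n)^5\rceil/n$ and $H=\log(1/\beta_n)\sim\log n$. We compare $\sup_{\beta\ge\beta_n}\sqrt\beta D^\beta$ with the supremum in \eqref{eq:gauss}. The points $u\ge1-\beta$ contribute $O_\PP(1)$. In \eqref{eq:Gamma}, the range $s\le\log\log n$ contributes $O_\PP(\sqrt{\log\log\log n})$, and outside it the last term is $O_\PP((\log n)^{-1/2})$ uniformly.

The region $te^{-s}\ge\beta_n$ lies between $[0,H-1]\times[\frac12,1]$ and $[0,H]\times(0,1]$. By scaling, the supremum of $|\Gamma|$ over $t\le\frac12$ has the law of half the supremum over $t\le1$, so it can be ignored. Changes of size $o((\log\log n)^{-1/2})$ do not affect \eqref{eq:gauss}. Hence $\sup_{\beta\ge\beta_n}\sqrt\beta D^\beta$ has the stated limit law.

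By \eqref{eq:stat}, replacing $D^\beta$ by $\hat D_n^\beta$ changes this supremum by $O_\PP((\log n)^{-1/2})$. Rounding $\beta$ to $k/n$ changes $B^\beta$ by $O(1/k)$ and $\sqrt\beta$ by a factor $1+O(1/k)$. So the maximum in $\hat M_n$ over $k\ge\beta_nn$ also has the stated limit law.

\emph{Small levels.} For $m\ge1$ let
\[
V(m)=\max_{j\le n}\ \sup_{u:\ n(1-u)\le m}|\alpha(j,u)|.
\]
We have $\|V(m)\|_4\le C\sqrt m$. To see this, use Doob's inequality in $j$ to reduce to $j=n$. For $m\le n/2$, use it again for the reverse martingale $\alpha(n,u)/u$. For $m>n/2$, use the Dvoretzky--Kiefer--Wolfowitz inequality.

Lemma~\ref{lem:id} now gives, for every integer $a\ge0$,
\[
\Big\|\max_{2^a\le k<2^{a+1},\ k\le n}\sqrt{k/n}\,\hat D_n^{k/n}\Big\|_4
\le C\,2^{a/2}\sum_{l\ge0}\frac{\|V(2^{a+l+1})\|_4}{2^{a+l}}\le C.
\]
The range $k<\beta_nn$ is covered by $O(\log\log n)$ such blocks. Its maximum is therefore $O_\PP((\log\log n)^{1/4})$, and it exceeds $y$ with probability tending to zero.
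\end{proof}

\section{An Example}\label{sec:ex}

Any fixed finite set of levels misses some simple alternatives that $\hat M_n$ detects. Let $\beta_0$ be the smallest level in the set. Draw an iid uniform sample and put its first $\lfloor\beta_0n\rfloor$ entries in increasing order. By Lemma~\ref{lem:os}, this changes no $R_i$ at any level $\beta\ge\beta_0$. Every test based on the statistics at those levels, including the KS test, thus has power equal to its size.

Now take $k=\lfloor\beta_0n/2\rfloor$ and $i=\lfloor\beta_0n/4\rfloor$. Then $R_i$ is the $i$-th smallest entry of the ordered block, so $R_i\to1/4$ in probability. Hence
\[
\frac in-B^{k/n}(R_i)\longrightarrow\frac{\beta_0}4-\frac{\beta_0}6>0.
\]
So $\hat M_n$ grows like $\sqrt n$, whereas its critical values grow like $\sqrt{2\log\log n}$. The power of the combined test tends to one, and the test does not need to know $\beta_0$.

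\section{Discussion and Concluding Remarks}\label{sec:disc}

The accuracy of the generalized Kolmogorov approximation is governed by the number of iterations $\beta n$. This explains the slower convergence at small sorting levels seen in the simulations of \cite{BJN}. Theorems~\ref{thm:joint} and~\ref{thm:gumbel} answer the question raised there about combining levels, both for finitely many levels and for all of them.

Some questions remain. We have not computed a numerical value for the constant in Theorem~\ref{thm:BE}, and the expansion in Theorem~\ref{thm:exp} is proved for fixed $\beta$ and $x$. Convergence in theorems of Darling--Erd\H os type is usually slow. Since the null law of $\hat M_n$ does not depend on $F_0$, critical values for moderate $n$ can be simulated instead. It would also be interesting to know which other sorting algorithms admit a representation like Lemma~\ref{lem:renyi}.

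\begin{thebibliography}{99}
\bibitem{BJN} K.~Bisewski, H.~M.~Jansen and Y.~Nazarathy, \emph{Nonparametric testing via partial sorting}, arXiv:2210.14546 (2022).
\bibitem{DE} D.~A.~Darling and P.~Erd\H os, \emph{A limit theorem for the maximum of normalized sums of independent random variables}, Duke Math. J. \textbf{23} (1956), 143--155.
\bibitem{DHJ} K.~D\c ebicki, E.~Hashorva and L.~Ji, \emph{Extremes of a class of nonhomogeneous Gaussian random fields}, Ann. Probab. \textbf{44} (2016), 984--1012.
\bibitem{Defant} C.~Defant, \emph{Permutons from Demazure products}, arXiv:2505.15630 (2025).
\bibitem{Evans} L.~C.~Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.
\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{Keener} R.~Keener, \emph{Improving Brownian approximations for boundary crossing problems}, Bernoulli \textbf{19} (2013), 137--153.
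\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw. Gebiete \textbf{32} (1975), 111--131.
\bibitem{Nagaev} S.~V.~Nagaev, \emph{On the speed of convergence in a boundary problem. I, II}, Theory Probab. Appl. \textbf{15} (1970), 163--186, 403--429.
\bibitem{Nelson} E.~Nelson, \emph{The free Markoff field}, J. Funct. Anal. \textbf{12} (1973), 211--227.
\bibitem{PG} W.~Pelz and I.~J.~Good, \emph{Approximating the lower tail-areas of the Kolmogorov--Smirnov one-sample statistic}, J. Roy. Statist. Soc. Ser. B \textbf{38} (1976), 152--156.
\bibitem{Pickands} J.~Pickands III, \emph{Upcrossing probabilities for stationary Gaussian processes}, Trans. Amer. Math. Soc. \textbf{145} (1969), 51--73.
\bibitem{Pitt} L.~D.~Pitt, \emph{Positively correlated normal variables are associated}, Ann. Probab. \textbf{10} (1982), 496--499.
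\bibitem{Renyi} A.~R\'enyi, \emph{On the theory of order statistics}, Acta Math. Acad. Sci. Hungar. \textbf{4} (1953), 191--231.
\bibitem{Sakh} A.~I.~Sakhanenko, \emph{On the speed of convergence in a boundary problem}, Teor. Veroyatnost. i Primenen. \textbf{19} (1974), 416--421.
\bibitem{Siegmund} D.~Siegmund, \emph{Corrected diffusion approximations in certain random walk problems}, Adv. in Appl. Probab. \textbf{11} (1979), 701--719.
\end{thebibliography}

\end{document}
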